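# When the mean function of trans-Gaussian spatio-temporal data can be estimated at the parametric rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local smoothing estimates a twice differentiable spatio-temporal mean from $n$ weakly dependent time points at the rate $n^{-2/5}$, however many sites are observed. We show that, among trans-Gaussian error fields, only two families of distributions force this rate. The standardized errors are assumed to be one unknown smooth increasing transformation of a Gaussian field, subject to moment conditions. The latent covariance is unknown, varies smoothly in time, and is comparable to a Matérn covariance of known smoothness $H\in(0,1)$. The $m$ sites are fixed and quasi-uniform, and $m$ grows at least polynomially in $n$. Unless the errors are normal or lognormal, a three-step procedure estimates the mean and standard deviation at an interior time and site at the rate
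$$\max\{(nm^{H/(1+H)})^{-2/5},\ n^{-1/2}\}.$$
This rate is minimax for the mean when the errors have finite Fisher information. For normal and lognormal errors, the minimax rate remains $n^{-2/5}$. The separation between $n^{-1/2}$ and $n^{-2/5}$ persists with measurement errors and moving random sites, provided that both functions are Lipschitz in space and $m$ exceeds a larger power of $n$.

**Keywords** Gaussian copula · Local smoothing · Minimax rate · Quadratic variation · Spatio-temporal data · Variance function

## 1 Introduction

Environmental and disease monitoring networks record a response at many sites over a long period. The errors are usually correlated and often far from normal. A basic task is to separate a changing mean from these errors using a single realization, which is known to be difficult when neither has a parametric form (Opsomer et al. 2001). This paper asks how much the structure of the errors can help.

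Several approaches use that structure. Yang and Qiu (2022) estimate the mean, estimate the covariance from the residuals, and then smooth again with covariance-based weights. Their error bound is $h_t^2+h_s^2+(nh_t)^{-1/2}$, where $h_t$ and $h_s$ are the temporal and spatial bandwidths. It is at best $n^{-2/5}$, the optimal rate for a single series (Stone 1980), for any number of sites. For a single series, prewhitening (Xiao et al. 2003) and adaptation to a regular error density (Linton and Xiao 2007) improve the constant in this rate. Faster rates are known for nonregular error densities (Jirak et al. 2014). In functional data analysis, dense sampling gives the rate $n^{-1/2}$ when all $n$ curves have the same mean (Cai and Yuan 2011; Berger et al. 2023); see Dette and Hu (2026) for spatially dependent curves. When the mean changes over time, only about $nh_t$ fields are locally relevant, and spatial averaging cannot remove the error that neighbouring sites share.

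This reasoning suggests that $n^{-2/5}$ cannot be improved. We show that it can, in the trans-Gaussian model of geostatistics (Cressie 1993; De Oliveira et al. 1997; Xu and Genton 2017). We take the transformation to be smooth, unknown, and common to all times and sites. The latent field is weakly dependent in time and has known spatial smoothness $H\in(0,1)$. For polynomially many quasi-uniform sites, and under the regularity conditions of Sect. 3, we obtain three results.

1. Unless the errors are normal or lognormal, the mean and standard deviation can be estimated pointwise at the rate
$$r_{n,m}=\max\{(nm^{H/(1+H)})^{-2/5},\ n^{-1/2}\}.\tag{1}$$
Thus, functions with only two time derivatives are estimable at the parametric rate once $m\ge n^{(1+H)/(4H)}$.
2. When the errors have finite Fisher information, no estimator of the mean improves on (1).
3. For normal and lognormal errors, no estimator of the mean improves on $n^{-2/5}$. For the other error distributions, no linear estimator does, even if it uses the true covariance.

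The method rests on one observation. In a Gaussian field, local roughness is almost independent of the level of the field. An error in the estimated mean or variance creates a relation between the two, and many sites measure that relation accurately.

Its ingredients have precedents. Relating spread to level is classical (Bartlett 1947). High-frequency increments reveal a level-dependent diffusion coefficient (Florens-Zmirou 1993). Generalized quadratic variations were studied by Istas and Lang (1997), and Chan and Wood (2004) used increments to estimate the fractal dimension of transformed Gaussian fields. For such fields, Bachoc et al. (2020) study covariance parameter estimation, and Bevilacqua and Araya (2026) compare linear and nonlinear prediction under infill. To our knowledge, the rate (1) and the characterization of the two exceptions are new.

Section 2 describes the model and the method. Section 3 states the theory, Sect. 4 gives an example, and Sect. 5 discusses limitations. All proofs are in the Appendix.

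## 2 Estimation of the mean and variance functions from local roughness

We give the model in Sect. 2.1, the estimator in Sect. 2.2, and its tuning in Sect. 2.3.

### 2.1 A trans-Gaussian spatio-temporal regression model

The response is observed at times $t_i=i/n$, $i=1,\dots,n$, on a set $\mathcal S$ of $m$ sites in $\Omega=[0,1]^2$. We assume that
$$y_i(s)=\lambda(t_i,s)+\sigma(t_i,s)e_i(s),\qquad e_i(s)=g(Z_i(s)).\tag{2}$$
The $Z_i(s)$ are jointly Gaussian with mean 0 and variance 1. The increasing function $g$ satisfies $Eg(Z)=0$ and $Eg(Z)^2=1$, where $Z$ denotes a standard normal variable. Hence $\lambda$ and $\sigma^2$ are the mean and variance functions. These functions, $g$, and the latent covariance are all unknown. The target is the value of $(\lambda,\sigma)$ at a time $t_0$ and a site $s_0$.

We call $g$ *exceptional* if it is an affine function of $z$, or of $\exp(az)$ for some $a\ne0$. This means that the errors are normal or lognormal, up to location, scale and reflection.

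### 2.2 Three-step estimation

The procedure uses bandwidths $h,\ell,\delta$, an integer $M$ that is a power of 4, and a truncation level $R>0$.

**Step 1: initial estimates.** For a time interval $J$, let $\langle x\rangle$ be the average of $x_i$ over $t_i\in J$. Let $Px$ be the least squares line fitted to these points, regarded as a function on $J$. At each site separately, set
$$\tilde\lambda=Py,\qquad \tilde\sigma^2=P(y^2)-(Py)^2,\qquad \tilde e_i=\frac{y_i-\tilde\lambda(t_i)}{\tilde\sigma(t_i)}.\tag{3}$$
Unless stated otherwise, $J=[t_0-h,t_0+h]$. The errors of these estimates are described by
$$p=(\lambda-\tilde\lambda)/\tilde\sigma,\qquad q=\sigma/\tilde\sigma-1,\qquad\text{so that}\quad \tilde e=e+p+qe.\tag{4}$$

**Step 2: the normalizing transformation.** Divide $[0,1]$ into $\lfloor1/h\rfloor$ equal intervals. Apply (3) at $s_0$ on each interval, and call the resulting residuals $\check e_1,\dots,\check e_n$. Let $K$ be a real even Schwartz function whose Fourier transform equals 1 near the origin, and put $\mathcal K(x)=\int_{-\infty}^xK$. The distribution function $F$ of $g(Z)$ is estimated by
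$$\hat F(x)=\frac1n\sum_{i=1}^n\mathcal K\{(x-\check e_i)/\ell\}.$$

Let $\Phi$ be the standard normal distribution function. Fix a smooth nondecreasing $\Psi:\mathbb R\to\mathbb R$ that equals $\Phi^{-1}$ on $[\Phi(-R-1),\Phi(R+1)]$ and is constant on each side of $[\Phi(-R-2),\Phi(R+2)]$. Define
$$T=\Psi\circ F,\qquad \hat T=\Psi\circ\hat F,\qquad \tilde Z_i(s)=\hat T(\tilde e_i(s)).$$
Note that $T(g(z))=z$ for $|z|\le R+1$.

**Step 3: regression of roughness on level.** Take a square centred at $s_0$ that consists of $M$ square cells of side $8L\delta$, where $L$ is the design constant in (A1) below. In cell $j$, let $s_{j1},\dots,s_{j4}$ be the sites nearest to the centres of its four quadrants. Choose a unit vector $a_j\in\mathbb R^4$ with $\sum_la_{jl}=0$ and $\sum_la_{jl}s_{jl}=0$.

Fix a smooth function $\chi$ that is positive on $(-R,R)$ and zero elsewhere. With $\tilde z_i=\tilde Z_i(s_0)$ and $\omega_i=\chi(\tilde z_i)$, put
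$$\tilde D_{ij}=\delta^{-H}\sum_{l=1}^4a_{jl}\tilde Z_i(s_{jl}),\qquad 
\hat c_j=\frac{\langle\omega\tilde z\tilde D_{\cdot j}\rangle}{\langle\omega\tilde z^2\rangle},\qquad 
\tilde Q_i=\frac1M\sum_{j=1}^M(\tilde D_{ij}-\hat c_j\tilde z_i)^2 .$$
The quantity $\tilde Q_i$ measures the roughness near $s_0$ at time $t_i$.

By (4), the initial errors multiply small spatial differences by approximately $1+q+(p+qe)\kappa(e)$, where $\kappa=T''/T'$. We therefore let $\hat\kappa=\hat T''/\hat T'$ and regress $\tilde Q_i$ on
$$\hat x_i=\big(1,\ \hat\kappa(\tilde e_i(s_0)),\ \tilde e_i(s_0)\hat\kappa(\tilde e_i(s_0))\big)^T.$$
Times with $\omega_i=0$ are omitted. The coefficients are
$$(\hat\beta_0,\hat\beta_1,\hat\beta_2)^T=\langle\omega\hat x\hat x^T\rangle^{-1}\langle\omega\hat x\tilde Q\rangle,$$
and the final estimates are
$$\hat\lambda=\tilde\lambda(t_0,s_0)+\tilde\sigma(t_0,s_0)\frac{\hat\beta_1}{2\hat\beta_0},\qquad 
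\hat\sigma=\tilde\sigma(t_0,s_0)\Big(1+\frac{\hat\beta_2}{2\hat\beta_0}\Big).\tag{5}$$
If any required quantity is undefined, both estimates are set to zero.

### 2.3 Selection of the bandwidths

We take
$$\gamma=\max\{m^{-H/(2+2H)},n^{-1/8}\},\quad h=(\gamma^2/n)^{1/5},\quad \delta=\gamma^{1+1/H},\quad \ell=\gamma^{1/5},\tag{6}$$
and let $M$ be the largest power of 4 not exceeding $\gamma^{-2}$. The sampling error of the roughness measure and the variation of the field across the square are then both of order $\gamma$. Write $\zeta=(nh)^{-1/2}$ for the order of the initial stochastic error. Step 3 reduces this error to $\gamma\zeta=h^2=r_{n,m}$.

We call $R$ *admissible* if $1$, $(1/g')'$ and $(g/g')'$ are linearly independent on $(-R,R)$. One can choose $R$ from the data as the smallest positive integer for which the least eigenvalue of $\langle\omega\hat x\hat x^T\rangle$ exceeds $1/\log n$. For a fixed non-exceptional $g$, Lemma 1 and (24) below show that this rule selects the smallest admissible integer with probability tending to one.

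## 3 Statistical properties

Fix $H\in(0,1)$ and $L\ge2$. Let $\mathcal W$ be the $L^2$-Sobolev space of order $1+H$ on $\mathbb R^2$, with its Fourier norm. For $a\in\mathbb R^{\mathcal S}$, write $a\cdot Z_i=\sum_sa_sZ_i(s)$ and
$$\|a\|_H=\sup\Big\{\sum_sa_sf(s):\|f\|_{\mathcal W}\le1\Big\}.$$
Up to a constant factor, $\|a\|_H^2$ is the variance of this linear combination under a Matérn field of smoothness $H$. We use the following assumptions.

**(A1)** We have $m\ge n^{1/L}$. Distinct sites are at least $m^{-1/2}/L$ apart, and every point of $\Omega$ is within $Lm^{-1/2}$ of a site. The points $t_0$ and $s_0$ are at least $1/L$ from the boundaries of $[0,1]$ and $\Omega$.

**(A2)** The strong mixing coefficients of the sequence of fields $Z_1,\dots,Z_n$ satisfy $\sum_{k\ge1}\alpha(k)\le L$. For all coefficient vectors and all $i,k$,
$$\operatorname{Var}\Big(\sum_ia_i\cdot Z_i\Big)\ge L^{-1}\sum_i\|a_i\|_H^2,\qquad \operatorname{Var}(a\cdot Z_i)\le L\|a\|_H^2,$$
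$$|\operatorname{Var}(a\cdot Z_i)-\operatorname{Var}(a\cdot Z_k)|\le L|t_i-t_k|\,\|a\|_H^2 .$$

**(A3)** The pair $(\lambda,\sigma)$ belongs to the class $\mathcal F(L)$: at every site, both functions and their first two time derivatives are bounded by $L$, and $\sigma\ge1/L$.

**(A4)** The function $g$ is infinitely differentiable, $g'>0$, and $E|g(Z)|^k+Eg'(Z)^k<\infty$ for some $k>4$.

Assumption (A2) does not require stationarity, isotropy or separability. Assumption (A3) imposes no relation between different sites.

The sites, the latent covariance and $(\lambda,\sigma)$ may change with $n$, so all bounds are uniform over (A1)–(A3). We write $g_n\to g$ if the $g_n$ are standardized transformations that converge to $g$ locally uniformly with all derivatives, and $Eg_n(Z)^4+Eg_n'(Z)^4$ is bounded. Throughout, $C$ and $c$ are positive constants, $\|X\|_2=(EX^2)^{1/2}$, and
$$\|f\|_*=\sup_J|f|+h\sup_J|f'|.$$

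**Lemma 1** *Under (A4), an admissible $R$ exists if and only if $g$ is not exceptional. In that case all sufficiently large $R$ are admissible, and all $R>0$ are admissible if $g$ is real analytic.*

**Lemma 2** *Assume (A1)–(A4). Fix a site and an interval $J\subset[0,1]$ of length between $h$ and $2h$. Put $\Theta=\|Pe\|_*+\|P(e^2-1)\|_*$. Then $\|\Theta\|_2\le C\zeta$. There are a constant $c_0\in(0,1)$ and a random variable $\Gamma\ge0$ with $\|\Gamma\|_2\le Ch^2$ such that, on the event $\Theta+\Gamma\le c_0$, we have $\tilde\sigma^2\ge\sigma^2/2$ and*
$$\|p+Pe\|_*+\|q+\tfrac12P(e^2-1)\|_*\le C(\Gamma+\Theta^2).\tag{7}$$

**Lemma 3** *Assume (A1)–(A4), and let $\Delta=\hat T-T$. There is a compact interval $I$ with $g([-R-2,R+2])\subset I\subset g(\mathbb R)$ outside which $\Delta$ vanishes with probability tending to one. For every smooth $\varphi$ supported in $I$,*
$$\|\Delta\|_{C^2(\mathbb R)}=O_p(\zeta),\qquad \int\varphi\Delta=O_p(h^2).$$

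**Theorem 1** *Assume (A1)–(A4). Let $g$ be non-exceptional and $R$ admissible. Then the estimates (5), with the tuning (6), satisfy*
$$|\hat\lambda-\lambda(t_0,s_0)|+|\hat\sigma-\sigma(t_0,s_0)|=O_p(r_{n,m}).$$
*The same holds if the data are generated with transformations $g_n\to g$.*

For the converse, fix a model satisfying (A1), (A2) and (A4), with $(\lambda,\sigma)\in\mathcal F(L/2)$. Call $\rho_n$ a *lower rate* if, for all large $n$, there is a second model with the following properties. It has the same sites and latent covariance, and its mean and standard deviation belong to $\mathcal F(L)$. Every estimator of the mean at $(t_0,s_0)$ has error at least $c\rho_n$, with probability at least $1/4$, under one of the two models.

**Theorem 2** *At every such model, the following statements hold.*

*(a) Let $G=1/g'$. If $E\{G(Z)^2+G'(Z)^2\}<\infty$ and $m\le n^{(1+H)/(4H)}$, then $r_{n,m}$ is a lower rate. The second model has the same $g$ and $\sigma$.*

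*(b) For every $m$, $n^{-1/2}$ is a lower rate. The second model has transformations $g_n\to g$.*

*(c) If $g$ is exceptional, then $n^{-2/5}$ is a lower rate for every $m$. The second model has the same $g$.*

*(d) Consider an estimator that is affine in the data, with nonrandom coefficients that may depend on $\sigma$, $g$ and the latent covariance. Its maximal mean squared error over $\{\lambda:(\lambda,\sigma)\in\mathcal F(L)\}$ is at least $cn^{-4/5}$.*

The expectation in (a) is the Fisher information for location of the error distribution. When it is finite, parts (a) and (b) show that Theorem 1 is sharp for the mean at every $m$ allowed by (A1). In the exceptional cases, Step 1 with $h=n^{-1/5}$ attains the rate in (c).

The last result allows two further features of the setting of Yang and Qiu (2022): sites that change over time, and additive measurement errors.

**Theorem 3** *Let (2) be defined on all of $\Omega$, with $(t_0,s_0)$ a fixed interior point. Assume (A4), and assume (A2) and (A3) for every finite set of sites. Add to the definition of $\mathcal F(L)$ that $\lambda$ and $\sigma$ are $L$-Lipschitz in $s$. At each time, let the $m$ sites be an independent sample from a density bounded below by $1/L$, with all sites independent of the fields. Add to the observations uncorrelated centred measurement errors of variance at most $L$, independent of the sites and the fields.*

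*If $g$ is non-exceptional, $R$ is admissible and $m\ge n^{3(1+H)/(2H)}$, then (5), applied to nearest-neighbour averages, estimates $\lambda(t_0,s_0)$ and $\sigma(t_0,s_0)$ with error $O_p(n^{-1/2})$. Parts (b) and (c) of Theorem 2 remain valid for every $m$.*

## 4 An example

The simulations of Yang and Qiu (2022) use a regular grid and the correlation $\phi_t^{|i-k|}\exp(-\phi_s|s-s'|)$. Used as the latent correlation, it satisfies (A2) with $H=1/2$. Indeed, the exponential covariance is Matérn with this smoothness, the eigenvalues of the temporal correlation matrix are bounded away from zero, and the mixing coefficients decay geometrically.

Logistic errors, Student errors with more than four degrees of freedom, and gamma errors with shape above two satisfy the conditions on $g$ in Theorems 1 and 2(a), with $R=1$. Table 1 gives the resulting rates.

**Table 1** Optimal pointwise rates for the mean when $H=1/2$

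| Errors | Estimators | $m=n^{1/4}$ | $m=n^{1/2}$ | $m\ge n^{3/4}$ |
|---|---|---|---|---|
| Normal or lognormal | All | $n^{-2/5}$ | $n^{-2/5}$ | $n^{-2/5}$ |
| Logistic, Student or gamma | Linear | $n^{-2/5}$ | $n^{-2/5}$ | $n^{-2/5}$ |
| Logistic, Student or gamma | All | $n^{-13/30}$ | $n^{-7/15}$ | $n^{-1/2}$ |

The first row has a simple explanation. A slow drift of size $n^{-2/5}$ in the latent field cannot be reliably detected. For normal and lognormal errors, such a drift is exactly a change of $(\lambda,\sigma)$. For every other distribution it changes the shape of the errors, so it cannot be absorbed in $(\lambda,\sigma)$.

## 5 Concluding remarks

For rough trans-Gaussian fields, we have determined how much dense spatial sampling can improve the estimation of a changing mean. Linear weighting by the true covariance cannot improve the rate. Using the error distribution together with the spatial dependence can, except for two families of distributions.

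The gain depends on the model. If the copula is not Gaussian, or the shape $g$ changes over time, the correction in (5) may be biased, whereas ordinary local smoothing needs neither assumption. The tuning uses $H$. The restriction $H<1$ covers the covariance simulated by Yang and Qiu (2022), but excludes the twice differentiable covariances in their theory. The exponent in Theorem 3 is sufficient, and we do not claim that it is sharp. Finally, the results are pointwise and asymptotic, and finite-sample performance has not been studied.

## Appendix: Proofs

### A.1 Preliminaries

Put $\nu=h^2\delta^{-H}$. Since $\delta^H=\gamma^{1+H}$ and $h\le\gamma^2$, the choices (6) give
$$n^{-1/2}\le h^2=\gamma\zeta\le\zeta\le\nu\le h\le\delta^H\le\gamma\le n^{-c},\qquad \zeta^2\delta^{-H}\le h^2.\tag{8}$$
Also $\delta\ge m^{-1/2}$, so the four sites chosen for a cell lie inside it and are at least $2L\delta$ apart. All chosen sites are within $C\gamma^{1/H}$ of $s_0$. Let $N\asymp nh$ be the number of times in $J$.

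For jointly Gaussian families, the maximal correlation is at most $2\pi$ times the strong mixing coefficient (Kolmogorov and Rozanov 1960). Thus, if each $X_i$ is a square integrable function of the field $Z_i$,
$$\operatorname{Var}\Big(\sum_iX_i\Big)\le C\sum_i\operatorname{Var}X_i.\tag{9}$$
If $\operatorname{Var}X_i\le C$, there is a random variable $S$ such that
$$|\langle f\,(X-EX)\rangle|\le S\|f\|_*\quad\text{for all }f\in C^1(J),\qquad \|S\|_2\le C\zeta.\tag{10}$$
To see this, let $S_k$ be the partial sums of $X_i-EX_i$ over $J$. Summation by parts gives the inequality with $S=N^{-1}\{|S_N|+(nh)^{-1}\sum_{k<N}|S_k|\}$, and (9) bounds $\|S\|_2$. In particular, (10) applies to random $f$.

If $f$ is smooth and $E\{f(Z)^2+f'(Z)^2\}<\infty$, then
$$\|f(Z_i(s))-f(Z_i(s'))\|_2\le\|f'(Z)\|_2\,\|Z_i(s)-Z_i(s')\|_2\le C\|f'(Z)\|_2\,|s-s'|^H.\tag{11}$$
The first inequality follows from the Hermite expansion and $1-\rho^k\le k(1-\rho)$ for $|\rho|\le1$. The second follows from (A2) and the embedding of $\mathcal W$ into the $H$-Hölder functions.

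Write $z_i=Z_i(s_0)$, and define
$$D_{ij}=\delta^{-H}\sum_la_{jl}Z_i(s_{jl}),\qquad c_{ij}=\operatorname{Cov}(D_{ij},z_i).$$

**Lemma 4** *Under (A1) and (A2), we have $c\le\|\delta^{-H}a_j\|_H\le C$, and the covariance matrix of $(D_{ij})_{j\le M}$ has operator norm at most $C$. Moreover,*
$$|\operatorname{Cov}(D_{ij},Z_i(s_{jl}))|\le C\delta^H,\qquad \frac1M\sum_jc_{ij}^2\le C\delta^{2H}.\tag{12}$$

*Proof.* Let $\mathcal C_j$ be cell $j$. Sobolev embedding and the fractional Bramble–Hilbert inequality (Dupont and Scott 1980), rescaled to this cell, give
$$\inf_{f_0\text{ affine}}\ \sup_{\mathcal C_j}|f-f_0|^2\le C\delta^{2H}\iint_{\mathcal C_j\times\mathcal C_j}\frac{|\nabla f(x)-\nabla f(x')|^2}{|x-x'|^{2+2H}}\,dx\,dx'.$$
The contrasts annihilate affine functions, and the cells have disjoint interiors. Hence
$$\sum_j\Big\{\delta^{-H}\sum_la_{jl}f(s_{jl})\Big\}^2\le C\|f\|_{\mathcal W}^2.$$
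This gives $\|\delta^{-H}a_j\|_H\le C$. With Cauchy–Schwarz and (A2), it also gives the operator norm bound. For the lower bound, choose $l$ with $|a_{jl}|\ge1/2$ and test against a smooth bump of height 1 and radius $\delta$ at $s_{jl}$. The norm of this bump is at most $C\delta^{-H}$.

Unit variances and $\sum_ka_{jk}=0$ imply
$$\operatorname{Cov}(D_{ij},Z_i(s_{jl}))=-\tfrac12\delta^{-H}\sum_ka_{jk}\|Z_i(s_{jk})-Z_i(s_{jl})\|_2^2,$$
so (11) gives the first part of (12).

The operator norm bound implies that, for every square integrable $X$,
$$\sum_j\operatorname{Cov}(D_{ij},X)^2\le C\operatorname{Var}X.\tag{13}$$
Write $M=4^{k_0}$ and subdivide the large square dyadically at levels $k=0,\dots,k_0$. Choose one site in every dyadic square, taking $s_0$ at level 0 and $s_{j1}$ in cell $j$. Telescope $z_i-Z_i(s_{j1})$ along the squares containing cell $j$.

At level $k$ there are at most $4^k$ different increments, each with standard deviation at most $C(2^{k_0-k}\delta)^H$. Applying (13) to each, and then Minkowski's inequality, gives
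$$\Big(\sum_jc_{ij}^2\Big)^{1/2}\le C\sqrt M\delta^H+C\sum_{k=1}^{k_0}2^k(2^{k_0-k}\delta)^H\le C\sqrt M\delta^H,$$
because $H<1$. ∎

### A.2 Proofs of Lemmas 1–3

*Proof of Lemma 1.* After integration, a nontrivial linear relation on $\mathbb R$ becomes
$$b_1+b_2g=(b_3+b_4z)g',\qquad (b_1,b_2)\ne(0,0).$$
If $b_4=0$, then $b_3\ne0$, and solving the equation shows that $g$ is exceptional. Conversely, every exceptional $g$ satisfies such an equation.

If $b_4\ne0$, put $z_*=-b_3/b_4$. Evaluating the equation and its derivative at $z_*$ gives $b_1=-b_2g(z_*)$ and $b_2=b_4$. Hence $g(z)-g(z_*)=(z-z_*)g'(z)$, whose smooth solutions are affine.

The relations valid on $(-R,R)$ form subspaces of $\mathbb R^3$ that decrease with $R$. For large $R$ they therefore equal the space of relations valid on $\mathbb R$. If $g$ is analytic, they do so for every $R>0$. ∎

*Proof of Lemma 2.* The norm $\|\cdot\|_*$ is submultiplicative. We have $Px=\langle x\rangle+\langle\upsilon x\rangle\upsilon$, where $\upsilon$ is the standardized time variable and $\|\upsilon\|_*\le C$. Taylor's theorem gives $\|Pf-f\|_*\le Ch^2\sup|f''|$.

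Let $X_i$ be centred functions of $Z_i$ with bounded variance. By (9), $\|PX\|_*$ has $L^2$ norm at most $C\zeta$, which bounds $\Theta$. If $f$ is deterministic with bounded derivative and $f_0$ is one of its values on $J$, then
$$P(fX)-fPX=P\{(f-f_0)X\}-(f-f_0)PX.$$
The $*$-norm of this expression has $L^2$ norm at most $Ch\zeta\le Ch^2$. Consequently,
$$Py=\lambda+\sigma Pe+d_1,\qquad P(y^2)=\lambda^2+\sigma^2+2\lambda\sigma Pe+\sigma^2P(e^2-1)+d_2,$$
where $\Gamma=\|d_1\|_*+\|d_2\|_*$ satisfies $\|\Gamma\|_2\le Ch^2$.

It follows that $\tilde\sigma^2/\sigma^2=1+d_3$, with
$$d_3=P(e^2-1)+\sigma^{-2}\{d_2-2\lambda d_1-(\sigma Pe+d_1)^2\}.$$
For small $c_0$, we have $\|d_3\|_*\le1/2$ on the stated event. Now $q=(1+d_3)^{-1/2}-1$ and $p=-(Pe+d_1/\sigma)(1+q)$. The binomial series gives (7). ∎

*Proof of Lemma 3.* Let $\mathcal E$ be the event that $\Theta+\Gamma\le c_0$ on every interval used in Step 2. Then $\Pr(\mathcal E^c)\le C\zeta^2/h\to0$. We first show that
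$$E\Big[1_{\mathcal E}\Big|\frac1n\sum_if(\check e_i)-Ef(e)\Big|\Big]\le Ch^2\|f\|_{C^2(\mathbb R)}.\tag{14}$$

Assume $\|f\|_{C^2}\le1$. On $\mathcal E$, each interval has $\langle e^2\rangle\le2$. By (4), (7) and Taylor's theorem,
$$\langle f(\check e)\rangle=\langle f(e)\rangle+\langle pf'(e)\rangle+\langle qef'(e)\rangle+O\{(\Theta+\Gamma)^2\}.$$
By (10), replacing $f'(e)$ and $ef'(e)$ by their expectations costs $O(\zeta^2)$ in $L^1$ on $\mathcal E$. Using (7) and $\langle Px\rangle=\langle x\rangle$, we find that $\langle f(\check e)\rangle$ equals
$$\big\langle f(e)-e\,Ef'(e)-\tfrac12(e^2-1)E\{ef'(e)\}\big\rangle$$
up to an error of order $h^2$ in $L^1$ on $\mathcal E$. Average over the intervals, with weights proportional to their numbers of times. The displayed terms then have mean $Ef(e)$ and, by (9), standard deviation at most $Cn^{-1/2}\le Ch^2$. This proves (14).

Choose $R'\ge R+3$ with $\|K\|_{L^1}\Phi(2-R')<\Phi(-R-2)$, and set $I=g([-R',R'])$. Let $F_\ell(x)=\int F(x-\ell v)K(v)\,dv$. The function $F$ is bounded and is smooth near $I$. The kernel decays rapidly and all its moments of positive order vanish. Thus $\|F_\ell-F\|_{C^2(I)}=O(\ell^k)$ for every $k$, which is $O(h^2)$ by (8).

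Apply (14) to $f(e)=\partial_x^k\mathcal K\{(x-e)/\ell\}$ for $k\le3$. These functions have $C^2$ norm at most $C\ell^{-5}$, so
$$\|\hat F-F_\ell\|_{C^2(I)}\le C\sum_{k=0}^3\int_I|(\hat F-F_\ell)^{(k)}|=O_p(h^2\ell^{-5})=O_p(\zeta).$$
Composition with $\Psi$ gives $\|\Delta\|_{C^2(I)}=O_p(\zeta)$.

Let $\check F$ be the empirical distribution function of the $\check e_i$. Uniformly for $x\le g(-R')$,
$$|\hat F(x)|\le\|K\|_{L^1}\check F(g(1-R'))+o(1)\le\|K\|_{L^1}\Phi(2-R')+o_p(1).$$
The last step applies (14) to a smooth function lying between the indicators of $(-\infty,g(1-R')]$ and $(-\infty,g(2-R')]$. Hence, with probability tending to one, both $\hat F$ and $F$ are below $\Phi(-R-2)$ to the left of $I$, and $\Delta=0$ there. The right side is symmetric.

Finally, $\Delta=\Psi'(F)(\hat F-F_\ell)+O_p(h^2)$ uniformly on $I$. Put $\varphi_1=\varphi\Psi'(F)$ and $f(e)=\int\varphi_1(e+v)\mathcal K(v/\ell)\,dv$. The norm $\|f\|_{C^2}$ is bounded independently of $\ell$, and
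$$\int\varphi_1(\hat F-F_\ell)=\frac1n\sum_if(\check e_i)-Ef(e).$$
Another application of (14) completes the proof. ∎

### A.3 Proof of Theorem 1

We work on events whose probability tends to one.

*(i) Initial errors at neighbouring sites.* Let $\mathcal S_0$ consist of $s_0$ and the sites $s_{jl}$. For $s\in\mathcal S_0$, put
$$\Gamma'(s)=\Gamma(s)+\Gamma(s_0)+\|P\{e(s)-e(s_0)\}\|_*+\|P\{e(s)^2-e(s_0)^2\}\|_*.$$
By (9), and (11) applied to $g$ and $g^2$, we have $\|\Gamma'(s)\|_2\le C(h^2+\gamma\zeta)\le Ch^2$. Therefore $\max_s\Gamma'(s)=O_p(\sqrt Mh^2)=O_p(\zeta)$, and hence $\max_s\Theta(s)=O_p(\zeta)$. Lemma 2 now applies at all these sites simultaneously and gives
$$\max_{s\in\mathcal S_0}\{\|p(\cdot,s)\|_*+\|q(\cdot,s)\|_*\}=O_p(\zeta),\tag{15}$$
$$\frac1M\sum_{s\in\mathcal S_0}\big\{\|p(\cdot,s)-p(\cdot,s_0)\|_*^2+\|q(\cdot,s)-q(\cdot,s_0)\|_*^2\big\}=O_p(h^4).\tag{16}$$
Below, $p_i$, $q_i$ and $e_i$ without a site argument refer to $s_0$.

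*(ii) Expansion of the contrasts.* Let $\mathcal A=\{i:t_i\in J,\ |z_i|\le R+1/2\}$. Since $T'$ has compact support, (15) and Lemma 3 give $\max_i|\tilde z_i-T(e_i)|=O_p(\zeta)$. Thus $\omega_i=\chi(z_i)=0$ outside $\mathcal A$, and $\tilde z_i-z_i=O_p(\zeta)$ uniformly on $\mathcal A$.

By (11) and the Gaussian tail bound, $|Z_i(s)-z_i|\le1/4$ for all $t_i\in J$ and $s\in\mathcal S_0$, except with probability at most $CNM\exp(-c/\gamma^2)\to0$.

Put $A=T'\circ g$ and $B=gA$. These functions are smooth and compactly supported, and they equal $1/g'$ and $g/g'$ on $[-R-1,R+1]$. Uniformly for $i\in\mathcal A$ and $s\in\mathcal S_0$, Taylor's theorem gives
$$\tilde Z_i(s)=Z_i(s)+\Delta(e_i(s))+p(t_i,s)A(Z_i(s))+q(t_i,s)B(Z_i(s))+O_p(\zeta^2).\tag{17}$$

Let $U_i=\Delta\circ g+p_iA+q_iB$. Its $C^2$ norm on $[-R-1,R+1]$ is $O_p(\zeta)$, uniformly in $i$. Define
$$u_i=U_i'(z_i)=\Delta'(e_i)g'(z_i)+p_iA'(z_i)+q_iB'(z_i).\tag{18}$$
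Because $\sum_la_{jl}=0$, the difference $\delta^{-H}\sum_la_{jl}U_i(Z_i(s_{jl}))-u_iD_{ij}$ is bounded by $O_p(\zeta)$ times
$$\delta^{-H}\sum_l|Z_i(s_{jl})-Z_i(s_{j1})|\ \max_l|Z_i(s_{jl})-z_i|.$$
By (11) and Gaussianity, this variable has $L^2$ norm at most $C\gamma$.

For an array $X$, write $\|X\|_{\mathcal A}^2=(NM)^{-1}\sum_{i\in\mathcal A}\sum_jX_{ij}^2$. From (17) we obtain
$$\tilde D_{ij}=(1+u_i)D_{ij}+V^0_{ij}+\Xi^0_{ij},\qquad \|\Xi^0\|_{\mathcal A}=O_p(\gamma\zeta+\zeta^2\delta^{-H})=O_p(h^2),\tag{19}$$
where
$$V^0_{ij}=\delta^{-H}\sum_la_{jl}\big[\{p(t_i,s_{jl})-p_i\}A(Z_i(s_{jl}))+\{q(t_i,s_{jl})-q_i\}B(Z_i(s_{jl}))\big].$$
By (16), $\|V^0\|_{\mathcal A}=O_p(\nu)$.

*(iii) Removal of the correlation with the level.* Put $c_j=\langle c_{\cdot j}\rangle$ and $W_{ij}=D_{ij}-c_jz_i$. By (12), (13), and polarization of the last condition in (A2),
$$\frac1M\sum_jc_j^2\le C\delta^{2H},\qquad \sum_jc_j^2\le C,\qquad |\operatorname{Cov}(W_{ij},z_i)|=|c_{ij}-c_j|\le Ch.\tag{20}$$

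By (19), the array $\tilde D_{ij}-c_j\tilde z_i-W_{ij}$ has norm $O_p(\nu)$. Also $\omega_i\tilde z_i-\chi(z_i)z_i=O_p(\zeta)$ uniformly. The average $\langle\chi(z)zW_{\cdot j}\rangle$ has mean $E\{\chi(Z)Z^2\}\langle c_{\cdot j}-c_j\rangle=0$ and standard deviation at most $C\zeta$. The denominator of $\hat c_j$ converges to $E\{\chi(Z)Z^2\}>0$. Together these facts give
$$\frac1M\sum_j(\hat c_j-c_j)^2=O_p(\nu^2).$$

Set $V_{ij}=V^0_{ij}-(\hat c_j-c_j)z_i$ and $\Xi_{ij}=\Xi^0_{ij}+u_ic_jz_i-\hat c_j(\tilde z_i-z_i)$. Since $\zeta\delta^H\le h^2$,
$$\tilde D_{ij}-\hat c_j\tilde z_i=(1+u_i)W_{ij}+V_{ij}+\Xi_{ij},\qquad \|V\|_{\mathcal A}=O_p(\nu),\quad \|\Xi\|_{\mathcal A}=O_p(h^2).\tag{21}$$

*(iv) Expansion of the roughness.* Define
$$Q_i=\frac1M\sum_jW_{ij}^2,\qquad v=\langle EQ\rangle,\qquad \xi_i=Q_i-v,\qquad \Lambda_i=\frac1M\sum_jW_{ij}V_{ij}.$$
By Lemma 4, (A2) and (20), we have $c\le v\le C$ for large $n$, and $|EQ_i-v|\le Ch$. The Gaussian vector $(W_{ij})_j$ has a covariance matrix of bounded operator norm. Hence $\operatorname{Var}Q_i\le C/M$ and $\|\xi_i\|_2\le C\gamma$.

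Write $X_i\doteq X_i'$ if $N^{-1}\sum_{i\in\mathcal A}|X_i-X_i'|=O_p(h^2)$. Squaring (21), and using $\nu\le h$ and $\gamma\zeta=h^2$, gives
$$\tilde Q_i\doteq(1+2u_i)Q_i+2\Lambda_i\doteq v+2vu_i+\xi_i+2\Lambda_i.\tag{22}$$

Let $x(z)=(1,A'(z),B'(z)-1)^T$. For $|z|\le R+1$, we have $A'=\kappa\circ g$ and $B'-1=g\,(\kappa\circ g)$. Thus $\hat x_i-x(z_i)=O_p(\zeta)$ uniformly on $\mathcal A$, and the first coordinate of this difference is zero.

Let $\bar p$ and $\bar q$ be the averages of $p_i$ and $q_i$ over $J$, and put $\beta=v(1+2\bar q,\,2\bar p,\,2\bar q)^T$. By (18) and (22),
$$\tilde Q_i-\hat x_i^T\beta\doteq\xi_i+2\Lambda_i+2v\Delta'(e_i)g'(z_i)+2v\{(p_i-\bar p)A'(z_i)+(q_i-\bar q)B'(z_i)\}.\tag{23}$$
By (9), we also have, for any fixed $R$,
$$\langle\omega\hat x\hat x^T\rangle=E\{\chi(Z)x(Z)x(Z)^T\}+O_p(\zeta).\tag{24}$$
The limit is positive definite exactly when $R$ is admissible.

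*(v) The estimating equation.* We claim that $\langle\omega\hat x(\tilde Q-\hat x^T\beta)\rangle=O_p(h^2)$. The right side of (23) has average absolute value $O_p(\gamma)$ on $\mathcal A$. Replacing $\omega_i\hat x_i$ by $\chi(z_i)x(z_i)$ therefore costs $O_p(\zeta\gamma)=O_p(h^2)$. Let $\phi$ be a coordinate of $\chi x$. It is smooth and supported in $[-R,R]$. We treat the four terms of (23) in turn.

First, Gaussian conditioning gives
$$E(Q_i\mid z_i)=EQ_i+(z_i^2-1)\frac1M\sum_j(c_{ij}-c_j)^2.$$
Since $\langle EQ-v\rangle=0$, (20) shows that $\langle\phi(z)\xi\rangle$ has mean $O(h^2)$. By (9), its standard deviation is at most $C\gamma\zeta=Ch^2$.

Second, $V_{ij}$ is a sum of nine terms $b_{jk}(t_i)f_k(Z_i(s'_{jk}))$. In eight of them, $f_k$ is $A$ or $B$ and $s'_{jk}$ is a chosen site of cell $j$. In the ninth, $f_k$ is the identity and $s'_{jk}=s_0$. By (16) and part (iii), the random coefficients satisfy $M^{-1}\sum_{j,k}\|b_{jk}\|_*^2=O_p(\nu^2)$.

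The variables $X_{ijk}=\phi(z_i)f_k(Z_i(s'_{jk}))W_{ij}$ have bounded variance. Gaussian integration by parts, (12) and (20) give
$$|EX_{ijk}|\le C\{|\operatorname{Cov}(W_{ij},z_i)|+|\operatorname{Cov}(W_{ij},Z_i(s'_{jk}))|\}\le C(\delta^H+|c_j|).$$
Let $S_{jk}$ be the variable in (10) for this sequence. By Cauchy–Schwarz,
$$|\langle\phi(z)\Lambda\rangle|\le\frac1M\sum_{j,k}\|b_{jk}\|_*\{S_{jk}+C(\delta^H+|c_j|)\}=O_p\{\nu(\zeta+\delta^H)\}=O_p(h^2).$$

Third, define the smooth compactly supported function $\varphi$ by $\varphi(g(z))=\phi(z)g'(z)$. Since $\Delta'(e)=\int_I\Delta''(x)1\{x\le e\}\,dx$, we have
$$\Big|\langle\varphi(e)\Delta'(e)\rangle-\int\varphi\Delta'\,dF\Big|\le\sup|\Delta''|\int_I\big|\langle\varphi(e)1\{e\ge x\}\rangle-E[\varphi(e)1\{e\ge x\}]\big|\,dx.$$
This is $O_p(\zeta^2)$ by (9) and Lemma 3. The same lemma gives $\int\varphi\Delta'\,dF=-\int(\varphi F')'\Delta=O_p(h^2)$.

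Fourth, $E(\phi A')(z_i)$ does not depend on $i$, and $p_i-\bar p$ averages to zero. Hence (10) and (15) give $\langle(p-\bar p)(\phi A')(z)\rangle=O_p(\zeta^2)$. The term involving $q$ is treated in the same way. The claim follows.

*(vi) Conclusion.* The claim and (24) give $\hat\beta-\beta=O_p(h^2)$. Since $\bar p$ and $\bar q$ are $O_p(\zeta)$,
$$\frac{\hat\beta_1}{2\hat\beta_0}=\bar p+O_p(h^2),\qquad \frac{\hat\beta_2}{2\hat\beta_0}=\bar q+O_p(h^2).$$
By (7), $p(\cdot,s_0)$ and $q(\cdot,s_0)$ are within $O_p(h^2)$ of affine functions with slopes $O_p(\zeta/h)$. As $|\langle t\rangle-t_0|\le1/n$, their values at $t_0$ differ from $\bar p$ and $\bar q$ by $O_p(h^2)$. Comparing (5) with the identities $\lambda=\tilde\lambda+\tilde\sigma p$ and $\sigma=\tilde\sigma(1+q)$ proves the rate $h^2=r_{n,m}$.

The constants above depend on $g$ only through the fourth moments of $g(Z)$ and $g'(Z)$, bounds on $1/g'$, $g$ and finitely many derivatives of $g$ on a fixed compact interval, and the least eigenvalue of the limit in (24). This proves the assertion for $g_n\to g$. ∎

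### A.4 Proof of Theorem 2

By Le Cam's two-point argument (Tsybakov 2009, Chapter 2), it suffices to find a second model within total variation distance $1/2$ whose mean at $(t_0,s_0)$ differs by at least $c\rho_n$.

Let $\Sigma$ be the covariance matrix of the vector $\mathbf Z$ of all latent variables. If $\mathbf v=(f_i(s))_{i,s}$ with $f_i\in\mathcal W$, then (A2) gives
$$\mathbf v^T\Sigma^{-1}\mathbf v=\sup_{a\ne0}\frac{(a^T\mathbf v)^2}{a^T\Sigma a}\le L\sum_i\|f_i\|_{\mathcal W}^2.\tag{25}$$
Fix a smooth even $\psi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals 1 near zero. Let $\theta>0$ be a small constant.

*Part (a).* Here $\gamma=m^{-H/(2+2H)}$. Put $b=\gamma^{1/H}$, so that $b^{-2H}=mb^2=\gamma^{-2}$. Define
$$\psi_b(s)=\psi(|s-s_0|/b),\qquad w(t,s)=\theta h^2\psi\{(t-t_0)/h\}\psi_b(s).$$
The second model has mean $\lambda+\sigma w$, and it belongs to $\mathcal F(L)$ for small $\theta$. It shifts the vector $(y-\lambda)/\sigma$ by $\mathbf w=(w(t_i,s))_{i,s}$.

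Let $f$ be the joint density of the errors, and put $\mathcal I=E(\mathbf w\cdot\nabla\log f)^2$. We use the bound
$$\big\|\sqrt{f(\cdot-\mathbf w)}-\sqrt f\big\|_{L^2}^2\le\mathcal I/4.\tag{26}$$
To justify it when the support of $f$ has a boundary, multiply $\sqrt f$ by the cutoff $\prod_{i,s}\psi\{g^{-1}(e_{is})/k\}$. The product is smooth and compactly supported, so its $L^2$ distance from its translate is at most the $L^2$ norm of its derivative along $\mathbf w$. The derivative of the cutoff tends to zero in $L^2(f)$ as $k\to\infty$, because $EG(Z)^2<\infty$. This gives (26).

Let $\mathbf v_{is}=w(t_i,s)G(Z_i(s))$, regarded as a vector field in $\mathbf Z$. A change of variables gives $\mathbf w\cdot\nabla\log f=\operatorname{div}\mathbf v-\mathbf v^T\Sigma^{-1}\mathbf Z$. For a vector field that is square integrable together with its derivative, the Gaussian divergence identity (Nualart 2006, Proposition 1.3.1) states that
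$$E(\operatorname{div}\mathbf v-\mathbf v^T\Sigma^{-1}\mathbf Z)^2=E\,\mathbf v^T\Sigma^{-1}\mathbf v+E\operatorname{tr}\{(\nabla\mathbf v)^2\}.\tag{27}$$
The last term equals $EG'(Z)^2\sum_{i,s}w(t_i,s)^2$. By (A1), it is at most $C\theta^2nh^5mb^2=C\theta^2$.

To bound the other term, fix $i$ and let $X(x)$ be the value of $G(Z_i)$ at a site nearest to $x$. By (11),
$$\|X(x)\|_2\le C,\qquad \|X(x)-X(x')\|_2\le C(|x-x'|+m^{-1/2})^H\quad(x,x'\in\Omega).$$
Let $X_k$ be the convolution of $X$ with a standard mollifier of radius $b_k=2^{-k}b$. Let $k_1$ be the first index with $b_{k_1}<m^{-1/2}/(2L)$. Then $X_{k_1}=X$ at every site, and $2^{k_1}\le Cb\sqrt m$.

On the support of $\psi_b$, the derivatives of order $j\le2$ of $X_k-X_{k-1}$ have $\|\cdot\|_2$ norm at most $Cb_k^{H-j}$ for $1\le k\le k_1$. This holds because the corresponding convolution kernels integrate to zero. The derivatives of $X_0$ have norm at most $Cb^{-j}$.

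The support of $\psi_b$ has area at most $Cb^2$. Using $\|f\|_{\mathcal W}\le C\|f\|_{W^{1,2}}^{1-H}\|f\|_{W^{2,2}}^H$ and Hölder's inequality, we obtain
$$E\|\psi_bX_0\|_{\mathcal W}^2\le Cb^{-2H},\qquad E\|\psi_b(X_k-X_{k-1})\|_{\mathcal W}^2\le Cb^2b_k^{-2}=C4^k.$$
Minkowski's inequality gives $E\|\psi_bX_{k_1}\|_{\mathcal W}^2\le C(b^{-2H}+mb^2)\le C\gamma^{-2}$. By (25),
$$E\,\mathbf v^T\Sigma^{-1}\mathbf v\le C\theta^2nh^5\gamma^{-2}=C\theta^2.$$
Thus $\mathcal I\le C\theta^2$. For small $\theta$, (26) makes the total variation distance at most $1/2$. The two means differ by at least $\theta h^2/L=\theta r_{n,m}/L$.

*Parts (b) and (c).* Let $\mu(\vartheta)$ and $\varsigma(\vartheta)$ be the mean and standard deviation of $g(Z+\vartheta)$, and set
$$g_\vartheta(z)=\{g(z+\vartheta)-\mu(\vartheta)\}/\varsigma(\vartheta).$$
Write expectations under the shift using the density $\exp(\vartheta Z-\vartheta^2/2)$. Then (A4) and Hölder's inequality show that $\mu$ and $\varsigma$ are smooth, and that $g_\vartheta\to g$ in the sense of Sect. 3 as $\vartheta\to0$. Moreover, $\mu(0)=0$, $\varsigma(0)=1$ and $\mu'(0)=Eg'(Z)>0$. We have the identity
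$$\lambda+\sigma g(z+\vartheta)=\{\lambda+\sigma\mu(\vartheta)\}+\sigma\varsigma(\vartheta)\,g_\vartheta(z).\tag{28}$$
Apply (25) to multiples of a fixed function in $\mathcal W$ that equals 1 on $\Omega$. It shows that shifting each field $Z_i$ by a constant $\vartheta_i$ has Kullback–Leibler divergence at most $C\sum_i\vartheta_i^2$.

For (b), take $\vartheta_i=\theta n^{-1/2}$ for all $i$. By (28), the shifted data follow a model of the required form.

For (c), exceptional transformations satisfy $g_\vartheta=g$ for all $\vartheta$, so the shift may depend on time. Take
$$\vartheta(t)=\theta n^{-2/5}\psi\{n^{1/5}(t-t_0)\},$$
whose first two derivatives are bounded by $C\theta$.

In both cases the new functions belong to $\mathcal F(L)$ for small $\theta$, and the divergence is at most $C\theta^2$. The means at $(t_0,s_0)$ differ by the stated order. Pinsker's inequality completes the argument.

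*Part (d).* Let $g_1,g_2,\dots$ be the normalized Hermite coefficients of $g$, so that $g_1=Eg'(Z)>0$. The covariance matrix of the errors is $\sum_{k\ge1}g_k^2\Sigma^{\circ k}$, where the powers are entrywise. By the Schur product theorem, it dominates $g_1^2\Sigma$. The mean squared error of an affine estimator is therefore at least its mean squared error in the Gaussian model $y=\lambda+g_1\sigma\mathbf Z$. In that model, the shift used in (c) changes only $\lambda$ and gives the lower bound $cn^{-4/5}$. ∎

### A.5 Proof of Theorem 3

Take a regular grid through $s_0$ with at least $n^{(1+H)/(4H)}$ nodes, and use it as $\mathcal S$. Then $h=n^{-1/4}$ and $\zeta=n^{-3/8}$. At each time and node, average the $k=\lceil m^{H/(1+H)}\rceil$ nearest observations. Write this average as $y_i(s)+\eta_i(s)$, with $y_i(s)$ as in (2).

The sampling probability of the disc that reaches the $k$th neighbour has mean $k/(m+1)$. The squared radius of this disc therefore has mean at most $Ck/m$. By (11) and the Lipschitz condition,
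$$E\eta_i(s)^2\le C\{k^{-1}+(k/m)^H\}\le Cm^{-H/(1+H)}\le C\zeta^4.$$
We check that any perturbation of this size leaves the proof of Theorem 1 valid.

In Lemma 2, add $\langle\eta^2\rangle^{1/2}$ to $\Gamma$, which preserves $\|\Gamma\|_2\le Ch^2$. On the event $\Theta+\Gamma\le c_0$ we have $\langle y^2\rangle\le C$, and hence
$$\|P\eta\|_*+\|P(2y\eta+\eta^2)\|_*\le C\langle\eta^2\rangle^{1/2}.$$
Thus (7) still holds.

The residuals acquire the extra term $\eta/\tilde\sigma$. This adds at most $C\zeta^2\|f\|_{C^2}$ to the left side of (14), so Lemma 3 still holds. It adds $O_p(1)|\eta_i(s)|$ to (17), and hence $O_p(\zeta^2\delta^{-H})=O_p(h^2)$ to $\|\Xi^0\|_{\mathcal A}$. The remaining uniform bounds on residuals are needed only at $s_0$, where
$$\max_{t_i\in J}|\eta_i(s_0)|=O_p(\sqrt N\zeta^2)=O_p(\zeta).$$
The rest of the proof is unchanged and gives the rate $h^2=n^{-1/2}$.

The proofs of Theorem 2(b) and (c) use no property of the design. They apply conditionally on the sites, with $\mathcal S$ the union of all sites, and their alternatives satisfy the spatial Lipschitz condition. Discarding observations and adding independent measurement errors cannot increase total variation distance. ∎
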